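# Sampling Rates for the Stabilization of Sampled-Data Switched Linear Systems without Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often a switched linear system with given mode-dependent gains must be sampled when the switching signal has no dwell time. The sampling times are random, have bounded gaps, and do not depend on the measurements; the switching signal does not depend on their realization. We assume that the convex mixtures of the modes and gains share a quadratic Lyapunov function with margin $\varepsilon$, and that the worst mixtures are nondegenerate. The mismatched pairs then define an angle $\varphi<\pi/2$, and a mean sampling rate $\varepsilon^{-\pi/(\pi-2\varphi)-o(1)}$ gives mean-square stability up to the error of a sufficiently fine quantizer. The exponent is optimal for every such scalar plant that satisfies a variance condition. For a three-mode plant in the limiting case $\varphi=\pi/2$, the least rate is $\exp((c_*+o(1))/\varepsilon)$ with an explicit constant $c_*=0.969\ldots$.

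## 1. Introduction

This paper concerns a switched linear plant under sample-and-hold feedback. At each sampling time the controller reads the mode and the quantized state, and it keeps the gain for that mode until the next sample. After an intersample switch, the wrong gain is in use. Wakaiki and Yamamoto [1] proved stability when the total time of such mismatch is small, and they secured this by a dwell time of several sampling periods. They also noted that, with a dwell time of one period, the mismatch can last almost all the time. The signal responsible is synchronized with the sampler, and drawing the sampling times at random prevents this. Two questions follow: *How many samples per unit time does it take to dispense with the dwell time? Which feature of the plant and the gains determines this number?*

Existing results restrict the switching. Liberzon [2] requires a dwell time and an average dwell time. Berger and Jungers [3] allow any positive average dwell time, with a sampling rate that diverges as that time tends to zero. They also give a plant that no finite data rate stabilizes under arbitrary switching. In sampled-data gain scheduling, one similarly bounds the rate of the parameter [4]. Random sampling has been studied for non-switched plants [5] and for Markovian modes [6]. We know of no published bounds on the rate needed when switching is arbitrary and mismatched pairs are unstable.

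Our answer is stated in terms of the margin $\varepsilon$ of a common quadratic Lyapunov function for mixtures of the modes, and an angle $\varphi$ that we call the *mismatch phase*. It concerns mean-square stability and sampling times with bounded gaps that are drawn independently of the switching signal.

- In any dimension, if the worst mixtures are nondegenerate, the rate $O(\varepsilon^{-\gamma})$ suffices for every $\gamma>\pi/(\pi-2\varphi)$.
- For such scalar plants, under a variance condition, a rate of order $\varepsilon^{-\pi/(\pi-2\varphi)}$ is necessary.
- For a cyclic three-mode plant with $\varphi=\pi/2$, the least rate is exponential in $1/\varepsilon$, and we find the constant in the exponent.

There are two difficulties. First, the switching signal can cycle through the modes at whatever frequency suits the sampler least, so the sampling intervals must be spread over many scales. A logarithmically uniform choice of scale is used for prediction by Drucker [7] and by Qiao and Valiant [8], where it has an exponential cost. We obtain a polynomial cost by adding a power law, in the spirit of Bode's constant-phase characteristic [9]. Second, the lower bound must cover sampling times with arbitrary dependence among them. We derive it from a gain–phase inequality for the age of the last sample.

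Section 2 describes the system and the assumptions. Section 3 proves the upper bound, and Section 4 the lower bounds. An example is given in Section 5 and conclusions in Section 6.

**Notation.** Let $\Delta$ be the probability simplex in $\mathbb R^N$, with vertices $e_1,\dots,e_N$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the norm of $L^p(\mathbb R)$, $v^*$ for the conjugate transpose, and $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $\varepsilon$, on the parameter $h$ below, or on the switching signal.

## 2. Randomly Sampled Switched Systems with Quantization

### 2.1 Switched systems

The plant is
$$\dot x=(A_\sigma-\varepsilon I)x+B_\sigma u,\qquad x(t)\in\mathbb R^n,\quad 0<\varepsilon\le1. \tag{1}$$
A *switching signal* is a right-continuous map $\sigma:[0,\infty)\to\mathcal P=\{1,\dots,N\}$ with finitely many jumps on bounded intervals. Gains $K_1,\dots,K_N$ are given. Define the $N\times N$ matrix $G(x)$ by
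$$G(x)_{pq}=x^\top(A_p+B_pK_q)x .$$
Its off-diagonal entries describe the mismatched pairs and may be positive.

**Assumption 2.1.** We have $\theta^\top G(x)\theta\le0$ for all $x\in\mathbb R^n$ and $\theta\in\Delta$, with equality for some $\theta$ and some $x\ne0$.

Thus, if the modes and the gains are mixed with the same weights $\theta$, then $\|x\|$ decays at rate at least $\varepsilon$. We call a unit vector $x$ *critical* if equality holds for some $\theta$.

**Assumption 2.2.** For each critical $x$, exactly one $\theta_*\in\Delta$ gives equality. Moreover, $\big((G(x)+G(x)^\top)\theta_*\big)_p<0$ for every $p$ outside the support $S$ of $\theta_*$.

Let $\mathcal T_S$ be the space of real vectors supported on $S$ whose entries sum to zero. Since $\theta_*$ is the unique maximizer, $w^\top G(x)w<0$ for all nonzero $w\in\mathcal T_S$.

**Definition 2.3.** The *mismatch phase* $\varphi$ is the supremum of $|\arg(-v^*G(x)v)|$ over critical $x$ and nonzero $v\in\mathcal T_S+i\mathcal T_S$. We set $\varphi=0$ if there is no such $v$.

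### 2.2 Quantized sampled-data system

Fix $T_s>0$. A *clock* is a random sequence $0=t_0<t_1<\cdots$ with $t_j\to\infty$ and $t_{j+1}-t_j\le T_s$, whose law does not depend on $x$ or $\sigma$. Its *rate* is $\limsup_{t\to\infty}\mathbb E\,\mathcal N(t)/t$, where $\mathcal N(t)$ counts the sampling times in $[0,t)$. With $[t]^-=t_j$ for $t_j\le t<t_{j+1}$, the input is
$$u(t)=K_{\sigma([t]^-)}\,Q\big(x([t]^-)\big). \tag{2}$$

**Assumption 2.4.** The quantizer $Q$ is measurable, and $\|Q(x)-x\|\le\kappa\|x\|+\xi$ for all $x$, where $0\le\kappa\le1$ and $\xi\ge0$.

This covers logarithmic quantizers with a dead zone. We call a clock *stabilizing* if, for $Q(x)=x$, there are $M,\lambda>0$ such that
$$\mathbb E\|x(t)\|^2\le Me^{-\lambda t}\|x(0)\|^2$$
for all $t$, $x(0)$, and $\sigma$. Our object of study is
$$\nu(\varepsilon)=\text{the infimum of the rates of stabilizing clocks.}$$

**Remark 2.5.** **(a)** Any quadratic Lyapunov function becomes $\|x\|^2$ in suitable coordinates. Assumption 2.1 is the double-sum condition of parallel distributed compensation [10]. It is stronger than a common Lyapunov function for the matched pairs.

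**(b)** The angle $\varphi$ is a matrix phase in the sense of [11]. It vanishes when $N=2$, because then $\dim\mathcal T_S\le1$.

**(c)** The signal $\sigma$ may be tailored to the law of the clock, but not to its realization. If $n=1$ and $A_p+B_pK_q>\varepsilon$ for some $p,q$, then no deterministic clock is stabilizing: let $\sigma=q$ on a very short interval starting at each $t_j$, and $\sigma=p$ elsewhere.

## 3. Stabilization with a Random Clock

### 3.1 Reduction to a deterministic inequality

Put $\Lambda=1+\max\|A_p\|+\max\|B_pK_q\|$ and $T=\min\{T_s,1/(10\Lambda)\}$. Given $h\in(0,1]$ and a random variable $\rho\ge1$, we define the *reset clock* on $[0,T)$ as follows.

1. Resets occur at time $0$ and at the points of a Poisson process of intensity $1/h$.
2. At each reset, a sample is taken and an independent copy of $\rho$ is drawn.
3. Until the next reset, further samples are taken at Poisson times of intensity $(\rho-1)/h$.

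The construction is repeated independently on each interval $[jT,(j+1)T)$. The rate of this clock is at most $1/T+\mathbb E\rho/h$.

Write $\theta(t)=e_{\sigma(t)}$, and set $\theta(t)=\theta(0)$ for $t<0$. For $0\le s<t<T$ we have $\mathbb P(t-[t]^->s)=\mathbb E e^{-\rho s/h}$. Hence
$$\mathbb E\,\theta([t]^-)=(k*\theta)(t),\qquad k=\mathbb E k_\rho,\qquad k_\rho(s)=\frac\rho h e^{-\rho s/h}\,1_{s\ge0}. \tag{3}$$

We call a path $x:[0,T]\to\mathbb R^n$ *admissible* if $\|x(0)\|=1$ and its Lipschitz constant is at most $1/(2T)$. Such a path satisfies $1/2\le\|x(t)\|\le3/2$.

**Lemma 3.1.** *Let Assumption 2.4 hold and let $0<\delta\le1$. Suppose that*
$$\int_0^T\Big(\theta^\top G(x)(k*\theta)-\varepsilon\|x\|^2\Big)dt\le-\delta \tag{4}$$
*for every switching signal and every admissible path. There is a constant $C$, independent of $\delta$ and of the law of $\rho$, such that if $h+\kappa\le\delta/C$, then the reset clock gives*
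$$\mathbb E\|x(t)\|^2\le Ce^{-\delta t/C}\|x(0)\|^2+C\xi^2/\delta^2\qquad(t\ge0).$$

*Proof.* Let $X=\max\{\|x(0)\|,\xi\}$; we may assume $X>0$. As long as $\|x\|\le2X$, we have $\|\dot x\|\le5\Lambda X\le X/(2T)$. Hence this bound and $\|x(t)-x(0)\|\le X/2$ hold on all of $[0,T]$.

Suppose first that $\|x(0)\|\ge\xi$. Then $x/X$ is admissible, and
$$\tfrac12\tfrac{d}{dt}\|x\|^2\le\theta(t)^\top G(x(t))\theta([t]^-)-\varepsilon\|x\|^2+C(t-[t]^-+\kappa)X^2+C\xi X .$$
Note that $\mathbb E(t-[t]^-)\le h$.

Next we replace $\theta([t]^-)$ by its mean. Fix $t$, put $D=\theta([t]^-)-(k*\theta)(t)$, and let $\mathcal F_s$ be the history of the clock up to time $s$. If a reset occurs in $(s,t]$, then $[t]^-$ is determined by variables independent of $\mathcal F_s$. Since $\mathbb ED=0$, it follows that
$$\|\mathbb E(D\mid\mathcal F_s)\|\le2e^{-(t-s)/h}.$$
The row vector $f(s)=\theta(t)^\top G(x(s))$ is adapted, $f(0)$ is deterministic, and $\|\dot f\|\le CX^2$. Therefore
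$$|\mathbb E f(t)D|=\Big|\int_0^t\mathbb E\big[\dot f(s)\,\mathbb E(D\mid\mathcal F_s)\big]ds\Big|\le ChX^2 .$$

Applying (4) to each realization of $x/X$, we obtain
$$\mathbb E\|x(T)\|^2\le\big(1-2\delta+C(h+\kappa)\big)X^2+C\xi X\le(1-\delta)\|x(0)\|^2+C\xi^2/\delta .$$
The last bound also holds if $\|x(0)\|<\xi$, because then $\|x(T)\|\le3\xi/2$. We iterate it over the independent intervals $[jT,(j+1)T)$ and use $\|x\|\le3X/2$ inside each of them. ∎

### 3.2 Upper bound on the sampling rate

We first describe $G(x)$ locally on the unit sphere.

**Lemma 3.2.** *Let Assumptions 2.1 and 2.2 hold. Then $\varphi<\pi/2$. Fix $\varphi'\in(\varphi,\pi/2)$. Every unit vector has a neighborhood in the sphere on which there are a vector $g$, an invertible complex matrix $R$, and linear functions $v,w\in\mathbb R^N$ and $z\in\mathbb R$ of $\theta$, all smooth in $x$, with the following properties. For $\theta,\theta'\in\Delta$, we have $0\le z\le1$, $\|v-w\|\le2z$, and*
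$$\theta^\top G\theta'\le g^\top(\theta-\theta')-cz'+(v-v')^\top Gv', \tag{5}$$
$$\theta^\top G\theta'\le g^\top(\theta-\theta')+C(z+z')-\operatorname{Re}\big(e^{-i\varphi'}(Rw)^*Rw'\big), \tag{6}$$
*where $G=G(x)$ and $v',w',z'$ are the values at $\theta'$.*

*Proof.* Near a noncritical vector we have $\theta^\top G\theta\le-c$ on $\Delta$. There we take $g=w=0$, $v=\theta$, $z=\sum_p\theta_p$, and $R=I$.

Let $x_0$ be critical, with maximizer $\theta_0$ and support $S$. For $x$ near $x_0$, the form $w^\top Gw$ is negative definite on $\mathcal T_S$. Hence $\theta^\top G\theta$ has a unique maximizer $\theta_*$ on $\theta_0+\mathcal T_S$. It is smooth in $x$, belongs to $\Delta$, and has support $S$. Let $\theta_S$ be $\theta$ with the entries outside $S$ set to zero, and put
$$z=\sum_{p\notin S}\theta_p,\qquad v=\theta-\theta_*,\qquad w=\theta_S-(1-z)\theta_*\in\mathcal T_S,\qquad g=G\theta_* .$$
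Since $\sum_p\theta_p=1$, we can regard $v$ and $w$ as linear in $\theta$. Clearly $\|v-w\|\le2z$.

We claim that
$$\theta^\top G\theta\le-cz\qquad(\theta\in\Delta) \tag{7}$$
for $x$ near $x_0$. The gradient $(G(x_0)+G(x_0)^\top)\theta_0$ vanishes on $S$ and is negative off $S$. Hence, for $(x,\theta)$ near $(x_0,\theta_0)$, the form decreases by at least $cz$ along the segment from $\theta_S+z\theta_0$ to $\theta$. Its initial value is nonpositive, so (7) holds for such $\theta$. For the remaining $\theta$, (7) follows from the uniqueness of $\theta_0$ and compactness.

By (7), every critical vector near $x_0$ has the maximizer $\theta_*$, with the same support $S$. The angles in Definition 2.3 are thus locally bounded away from $\pi/2$, and compactness gives $\varphi<\pi/2$.

Inequality (5) follows from (7) and the identity
$$\theta^\top G\theta'=\theta'^\top G\theta'+g^\top(\theta-\theta')+(v-v')^\top Gv'.$$

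For (6), we use
$$\theta^\top G\theta'=\theta_*^\top G\theta_*+g^\top(\theta-\theta')+\theta_*^\top(G+G^\top)v'+v^\top Gv'.$$
The first term is nonpositive, and $\theta_*^\top(G+G^\top)w'=0$. The right side is therefore at most $g^\top(\theta-\theta')+C(z+z')+w^\top Gw'$.

Write the compression of $-G$ to $\mathcal T_S$ as $\Sigma+\Omega$, with $\Sigma$ symmetric and $\Omega$ skew-symmetric. Since $\varphi<\varphi'$, the Hermitian matrix
$$\Sigma/\cos\varphi'+i\Omega/\sin\varphi'$$
is positive definite near $x_0$. Let $R$ be its positive square root, extended by the identity on $\mathcal T_S^\perp$. Then $\operatorname{Re}(e^{-i\varphi'}R^*R)=\Sigma+\Omega$ on $\mathcal T_S$, which proves (6). ∎

We now choose the law of $\rho$. Let $0<a<1-2\varphi/\pi$. Let $U$ be uniform on $[0,L]$, and let $\beta$ have the Beta$(a,1-a)$ distribution. Set
$$\rho=\begin{cases}e^U&\text{with probability }1-\eta,\\ e^L/\beta&\text{with probability }\eta .\end{cases} \tag{8}$$
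Accordingly $k=(1-\eta)k^{(0)}+\eta k^{(1)}$. The product of $\beta$ and an independent standard exponential variable has the Gamma$(a)$ law, so
$$\hat k^{(1)}(\omega)=(1+i\varpi)^{-a},\qquad\varpi=\omega he^{-L}. \tag{9}$$

**Lemma 3.3.** *Let Assumptions 2.1 and 2.2 hold. There exist $\eta\in(0,1)$ and $L\ge1$ such that*
$$\int_0^T\theta^\top G(x)(k*\theta)\,dt\le Ch$$
*for every $h\in(0,1]$, every switching signal, and every admissible path.*

*Proof.* In this proof, $c$ and $C$ do not depend on $\eta$ or $L$. Choose $\varphi'$ with $\varphi<\varphi'<(1-a)\pi/2$. Cover the sphere by finitely many neighborhoods from Lemma 3.2, and take smooth functions $\chi_j$ supported in them with $\sum\chi_j^2=1$. It suffices to bound the contribution of each $j$. Put
$$\alpha=\|x\|\chi_j(x/\|x\|),\qquad G=G(x/\|x\|),\qquad I_m=\int\alpha^2\,\theta^\top G(k^{(m)}*\theta)\,dt\quad(m=0,1).$$

Call a matrix function $Y$ *slow* if it vanishes outside $[0,T]$ and is bounded and Lipschitz on $[0,T]$ with constant $C$. After extension by zero, $\alpha$ and $G$ are slow. So are the coefficients in Lemma 3.2 and $R^{-1}$, once multiplied by a smooth cutoff equal to one on the support of $\chi_j$.

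For slow $Y$ we have $\|Y-Y(\cdot-s)\|_1\le Cs$, and $k_\rho$ has mean at most $h$. Hence, if $\|f\|_\infty\le C$,
$$\|Y(k_\rho*f)-k_\rho*(Yf)\|_1\le Ch. \tag{10}$$
In particular, $\int Y(k_\rho*f)=\int Yf+O(h)$.

For such $f$ supported in $[0,T]$, define
$$\|f\|_*^2=\frac1{2\pi}\int\operatorname{Re}\hat k^{(1)}\,\|\hat f\|^2d\omega\le\|f\|_2^2 .$$
Since $\operatorname{Re}\hat k_\rho=|\hat k_\rho|^2$, this is the mean of $\|k_\rho*f\|_2^2$ over $\rho=e^L/\beta$. The difference in (10) is bounded, so its squared $L^2$ norm is also $O(h)$. Thus
$$\|Yf\|_*^2\le C\|f\|_*^2+Ch. \tag{11}$$
Evaluate $v,w,z$ at $\theta(t)$, and put $Z=\int\alpha^2z\,dt$ and $W=\|\alpha w\|_*^2$.

To bound $I_1$, apply (6) with $\theta'=k^{(1)}*\theta$, and let $f=\alpha Rw$. By (10) and Plancherel's theorem,
$$I_1\le CZ-\frac1{2\pi}\int\operatorname{Re}\big(e^{-i\varphi'}\hat k^{(1)}\big)\|\hat f\|^2d\omega+Ch. \tag{12}$$
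By (9), $\operatorname{Re}(e^{-i\varphi'}\hat k^{(1)})\ge\cos(\varphi'+a\pi/2)\,|\hat k^{(1)}|$, and the cosine is positive. Using (11) with $Y=R^{-1}$, we get
$$I_1\le CZ-cW+Ch. \tag{13}$$

To bound $I_0$, apply (5) with $\theta'=k_\rho*\theta$ and $\rho=e^U$. Let $f_1=\alpha v$ and $f_2=G^\top f_1$. By (10),
$$I_0\le-cZ+\mathbb E\int(f_2-k_\rho*f_2)^\top(k_\rho*f_1)\,dt+Ch .$$
The Fourier multiplier of the bilinear term is
$$\mathbb E\,\overline{(1-\hat k_\rho)}\,\hat k_\rho=-i\,\mathbb E\frac{\rho\,\omega h}{\rho^2+\omega^2h^2}.$$
Its modulus is at most
$$\frac1L\arctan\frac1{|\varpi|}\le\frac{\pi}{2L}(1+\varpi^2)^{-1/2}\le\frac{\pi}{2L\cos(a\pi/2)}\operatorname{Re}\hat k^{(1)} .$$
The bilinear term is therefore at most $(C/L)\|f_1\|_*\|f_2\|_*$. Since $\|v-w\|^2\le4z$, we have $\|f_1\|_*^2\le2W+8Z$. Together with (11), this gives
$$I_0\le-cZ+\frac CL(W+Z)+Ch. \tag{14}$$

For $\eta\le1/2$, (13) and (14) yield
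$$(1-\eta)I_0+\eta I_1\le\Big(-\frac c2+C\eta+\frac CL\Big)Z+\Big(-c\eta+\frac CL\Big)W+Ch .$$
Choose $\eta$ small and then $L$ large, so that both brackets are negative for all $j$. ∎

The preceding lemmas lead to the upper bound.

**Theorem 3.4.** *Let Assumptions 2.1, 2.2, and 2.4 hold, and let $\gamma>\pi/(\pi-2\varphi)$. There is $C$ such that, for all small $\varepsilon$, some clock of rate at most $C\varepsilon^{-\gamma}$ has the following property. If $\kappa\le\varepsilon/C$, then for every switching signal, the solutions of (1) with (2) satisfy*
$$\mathbb E\|x(t)\|^2\le Ce^{-\varepsilon t/C}\|x(0)\|^2+C\xi^2/\varepsilon^2\qquad(t\ge0).$$
*In particular, $\nu(\varepsilon)\le C\varepsilon^{-\gamma}$. If $n=1$ and $\theta_*$ has full support, then $\gamma=\pi/(\pi-2\varphi)$ is also allowed.*

*Proof.* Take $a=1/\gamma$, and fix $\eta$ and $L$ by Lemma 3.3. The law (8) satisfies $\mathbb P(\rho>r)\le Cr^{-a}$. Replace $\rho$ by $\min\{\rho,h^{-1/a}\}$. This changes $k$ by $O(h)$ in $L^1$, so the conclusion of Lemma 3.3 persists. Now $\mathbb E\rho\le Ch^{1-1/a}$, and the rate is at most $Ch^{-\gamma}$.

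Admissible paths satisfy $\int_0^T\|x\|^2dt\ge T/4$. Hence, if $h$ is a sufficiently small multiple of $\varepsilon$, then (4) holds with $\delta=\varepsilon T/8$, and Lemma 3.1 applies.

Finally, let $n=1$ and $S=\mathcal P$. Then $z=0$, and $G$ is constant on the unit sphere. Inequality (6) holds with $\varphi'=\varphi$ and a possibly singular $R$; if $\varphi=0$, then $\Omega=0$ and we take $R=\Sigma^{1/2}$. Choose $a=1-2\varphi/\pi$, $\eta=1$, and $L=0$, with $\beta=1$ if $a=1$. The integrand in (12) is nonnegative, so $I_1\le Ch$. The rest of the argument is unchanged. ∎

**Remark 3.5.** The localization in Lemma 3.3 follows the usual proof of Gårding's inequality. The two branches of (8) have different roles. The first penalizes the use of modes outside $S$, and the second penalizes oscillation among the modes in $S$.

## 4. Lower Bounds for Scalar Plants

In this section $n=1$, $Q(x)=x$, and $G_{pq}=A_p+B_pK_q$. Fix a horizon $t$. Sums over $j$ run over the sampling intervals in $[0,t)$, the last of which is cut off at $t$. We write $\ell_j=t_{j+1}-t_j$ for their lengths.

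For $\theta:[0,t]\to\Delta$, put $A_\theta(s)=\sum_p\theta_p(s)A_p-\varepsilon$ and
$$m_{j,q}=1+\int_{t_j}^{t_{j+1}}\exp\Big(\int_s^{t_{j+1}}A_\theta\Big)\big(\theta(s)^\top Ge_q-\varepsilon\big)ds. \tag{15}$$
If $\theta=e_\sigma$, variation of constants gives $x(t_{j+1})=m_{j,\sigma(t_j)}x(t_j)$. The next lemma shows that a stabilizing clock must also withstand mixtures of modes.

**Lemma 4.1.** *If a clock is stabilizing with constant $M$, then every continuous $\theta:[0,t]\to\Delta$ satisfies*
$$\mathbb E\sum_j\log\sum_q\theta_q(t_j)\,m_{j,q}^2\le\log M .$$

*Proof.* Divide the time axis into cells of length $1/d$. Let $\sigma_d$ be constant on each cell, with independent values distributed according to $\theta$ at the left endpoints, and independent of the clock. By Kolmogorov's inequality,
$$\sup_{s\le t}\Big\|\int_0^s(e_{\sigma_d}-\theta)\Big\|\to0\quad\text{in probability as }d\to\infty.$$

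Fix a realization of the clock. The numbers (15) formed with $e_{\sigma_d}$ are bounded, and integration by parts shows that they converge in probability to those formed with $\theta$. For large $d$, the sampling times lie in distinct cells. The variables $\sigma_d(t_j)$ are then independent, and their laws tend to $\theta(t_j)$. Hence the mean of $x(t)^2/x(0)^2$ over $\sigma_d$ tends to
$$\prod_j\sum_q\theta_q(t_j)m_{j,q}^2 .$$
By Fubini's theorem and Fatou's lemma, the mean of this product over the clock is at most $M$. Jensen's inequality completes the proof. ∎

In particular, no clock is stabilizing if $\theta^\top G\theta>\varepsilon$ for some $\theta\in\Delta$. This is the reason for imposing Assumption 2.1 on mixtures.

Let $\mathcal A=s-[s]^-$, where $s$ is uniform on $[0,t)$ and independent of the clock. This is the age of the sample in use at a typical time. Put $\mathcal L(\zeta)=\mathbb E e^{-\zeta\mathcal A}$. We need the *variance condition*
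$$\mathsf v:=\sum_q\theta_{*q}\,(\theta_*^\top Ge_q)^2>0. \tag{16}$$
It says that the gains used in the worst mixture do not all act identically on the mixed plant. It forces $|S|\ge2$.

**Lemma 4.2.** *Let Assumptions 2.1 and 2.2 and condition (16) hold. There is $C_1$ such that, for all small $\varepsilon$, every stabilizing clock satisfies*
$$\mathbb E\mathcal A\le C_1\varepsilon,\qquad\operatorname{Re}\big(e^{\pm i\varphi}\mathcal L(i\omega)\big)\ge-C_1\varepsilon\quad(\omega\in\mathbb R) \tag{17}$$
*whenever $\varepsilon t\ge\log M$.*

*Proof.* First take $\theta\equiv\theta_*$. Let $b_j=\int_0^{\ell_j}e^{A_\theta s}ds$, so that $c\ell_j\le b_j\le C\ell_j$. Since $\theta_*^\top G\theta_*=0$,
$$\sum_q\theta_{*q}m_{j,q}^2=(1-\varepsilon b_j)^2+\mathsf v\,b_j^2 .$$
The logarithm of this number is at least $c\ell_j^2-C\varepsilon\ell_j$. Lemma 4.1 gives
$$2t\,\mathbb E\mathcal A=\mathbb E\sum_j\ell_j^2\le C\varepsilon t. \tag{18}$$

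Next choose $v\in\mathcal T_S+i\mathcal T_S$ with $v^*Gv=-e^{i\varphi}$, and take
$$\theta(s)=\theta_*+r\operatorname{Re}\big(ve^{i(\omega s+\psi)}\big).$$
Put $\bar m_j=\sum_q\theta_q(t_j)m_{j,q}$. By (15), $|\bar m_j-1|\le C(r+\varepsilon)\ell_j$, uniformly in $\omega$ and $\psi$. Fix $r>0$ so small that $\theta(s)\in\Delta$ and $|\bar m_j-1|\le1/2$ for all small $\varepsilon$. Then
$$\log\sum_q\theta_q(t_j)m_{j,q}^2\ge2\log\bar m_j\ge2\int_{t_j}^{t_{j+1}}\big(\theta(s)^\top G\theta(t_j)-\varepsilon\big)ds-C\ell_j^2 .$$
The mean of $2\theta(s)^\top G\theta(t_j)$ over $\psi\in[0,2\pi)$ equals $-r^2\operatorname{Re}(e^{i\varphi}e^{-i\omega(s-t_j)})$. Lemma 4.1 and (18) therefore give
$$-r^2\operatorname{Re}\big(e^{i\varphi}\mathcal L(i\omega)\big)\le C\varepsilon .$$
Replacing $\omega$ by $-\omega$ gives the other sign. ∎

By (17), the Nyquist plot of $\mathcal L$ lies almost inside a sector. A limited phase lag limits the roll-off of $\mathcal L$, and this forces many short sampling intervals.

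**Theorem 4.3.** *Let $n=1$, and let Assumptions 2.1 and 2.2 and condition (16) hold. Then, for all small $\varepsilon$,*
$$\nu(\varepsilon)\ge c\,\varepsilon^{-\pi/(\pi-2\varphi)} .$$

*Proof.* Consider a stabilizing clock of finite rate $\nu$; note that $\nu\ge1/T_s$. Take $t$ so large that (17) holds and $\mathbb E\mathcal N(t)\le2\nu t$. The density of $\mathcal A$ at $s$ is $\mathbb E\#\{j:\ell_j>s\}/t\le2\nu$. Hence
$$\mathcal L(\zeta)\le2\nu/\zeta\qquad(\zeta>0). \tag{19}$$

Put $a=1-2\varphi/\pi$ and $\delta=2C_1\varepsilon/\cos\varphi$. The function $\mathcal L$ is entire and bounded on the right half-plane, so the second inequality in (17) extends to that half-plane. There we have $\operatorname{Re}(e^{\pm i\varphi}(\mathcal L+\delta))>0$, that is,
$$|\arg(\mathcal L+\delta)|<a\pi/2 .$$
Thus $(\mathcal L+\delta)^{1/a}$ has positive real part, and it is real on the positive axis. Harnack's inequality for the half-plane gives
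$$\mathcal L(\zeta_2)+\delta\ge(\zeta_1/\zeta_2)^a\big(\mathcal L(\zeta_1)+\delta\big)\qquad(0<\zeta_1\le\zeta_2).$$

Take $\zeta_1=1/(2C_1\varepsilon)$, so that $\mathcal L(\zeta_1)\ge1-\zeta_1\mathbb E\mathcal A\ge1/2$. Take $\zeta_2=\zeta_1(4\delta)^{-1/a}$, which exceeds $\zeta_1$ for small $\varepsilon$. Then $\mathcal L(\zeta_2)\ge\delta$, and (19) gives $\nu\ge\delta\zeta_2/2=c\,\varepsilon^{-1/a}$. ∎

Theorems 3.4 and 4.3 together determine the exponent.

**Corollary 4.4.** *Under the hypotheses of Theorem 4.3,*
$$\lim_{\varepsilon\to0}\frac{\log\nu(\varepsilon)}{\log(1/\varepsilon)}=\frac{\pi}{\pi-2\varphi}.$$
*If $\theta_*$ has full support, then $\nu(\varepsilon)=\Theta(\varepsilon^{-\pi/(\pi-2\varphi)})$.*

**Remark 4.5.** **(a)** By appending decoupled stable states, we see that the threshold for $\gamma$ in Theorem 3.4 cannot be lowered in any dimension.

**(b)** For an exponentially distributed age, as in Poisson sampling, the minimum of $\operatorname{Re}(e^{i\varphi}\mathcal L(i\omega))$ is $(\cos\varphi-1)/2$ at every intensity. This violates (17) when $\varphi>0$ and $\varepsilon$ is small.

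The exponent diverges as $\varphi\to\pi/2$. The basic plant at that limit has three modes and three inputs:
$$A_p=0,\qquad B_p=e_p^\top,\qquad K_q=Ge_q,\qquad G=\begin{bmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{bmatrix}. \tag{20}$$
Here $v^*Gv$ is purely imaginary. Assumption 2.1 holds, but Assumption 2.2 fails. Let $\operatorname{Cl}_2(s)=\sum_{j\ge1}j^{-2}\sin js$ be the Clausen function.

**Theorem 4.6.** *For the plant (20) and every $T_s>0$,*
$$\lim_{\varepsilon\to0}\varepsilon\log\nu(\varepsilon)=c_*:=\frac3\pi\operatorname{Cl}_2\Big(\frac\pi3\Big)=0.969\ldots$$

The proof is in Appendix A.

## 5. Example

Let $n=1$, $N=3$, and $0\le\phi<\pi/2$. Let $b_p=[\cos(2\pi p/3)\ \ \sin(2\pi p/3)]$, and let $O_\phi$ be the planar rotation by $\phi$. Take
$$A_p=p,\qquad B_p=[\,b_p\ \ 1\,],\qquad K_q=-\begin{bmatrix}O_\phi b_q^\top/\cos\phi\\ q\end{bmatrix}.$$
Then
$$G_{pq}=p-q-\frac{b_pO_\phi b_q^\top}{\cos\phi},\qquad\theta^\top G\theta=-\Big\|\sum_p\theta_pb_p\Big\|^2 .$$
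Assumptions 2.1 and 2.2 hold with $\theta_*=(1/3,1/3,1/3)$, and $\mathsf v=2/3$. On $\mathcal T_S$, the matrix $-G$ is congruent to $O_\phi$, so $\varphi=\phi$.

Since $G_{31}\ge5/2$, no deterministic clock is stabilizing. For random clocks, Corollary 4.4 gives the following orders.

| $\phi$ | $0^\circ$ | $45^\circ$ | $60^\circ$ | $80^\circ$ |
|---|---|---|---|---|
| order of $\nu(\varepsilon)$ | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-3}$ | $\varepsilon^{-9}$ |

Without sampling, the closed loop is the same for every $\phi$, both for pure modes and for mixtures. The angle matters only through the mismatch.

## 6. Concluding Remarks

Under a nondegenerate quadratic Lyapunov condition on mixtures, random sampling replaces the dwell time at a rate polynomial in the inverse margin. The mismatch phase bounds the exponent in every dimension, and it determines the exponent for scalar plants satisfying (16). For a given plant with $n>1$, the bound depends on the Lyapunov function and need not be attained. The exact exponent in that case remains open, as does the rate for sampling times that depend on the measurements.

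## Appendix A. Proof of Theorem 4.6

### A.1 Lower bound

Consider a stabilizing clock of finite rate $\nu$. Fix $\eta\in(0,1)$, and put $\tau_0=\eta/\nu$ and $\tau_1=T_s/\eta$. For $\tau\in[\tau_0,\tau_1]$, let $\sigma$ run through $1,2,3,1,\dots$ with dwell time $\tau$ and a uniformly distributed time shift.

On a sampling interval of length $\ell$ starting at $t_j$, put
$$y(s)=\int_0^sG_{\sigma(t_j+r),\,\sigma(t_j)}\,dr .$$
The integrand takes the values $0,1,-1$ cyclically, and each nonzero value lasts for a time $\tau$. Hence $0\le y\le\tau$. Integration by parts shows that the multiplier of the state over this interval satisfies
$$m=e^{-\varepsilon\ell}\Big(1+\int_0^\ell e^{\varepsilon s}dy(s)\Big)\ge e^{-\varepsilon\ell}\big(1+y(\ell)-\tau(e^{\varepsilon\ell}-1)\big).$$
For $\varepsilon$ small in terms of $\eta$ and $T_s$, it follows that
$$\log m\ge-\varepsilon\ell+\frac{y(\ell)}{1+\tau}-4\varepsilon\tau\ell. \tag{21}$$

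The mean of $y(\ell)$ over the shift is $\tau F(\ell/\tau)$. Here $F(0)=0$, and $F'$ is the $3$-periodic piecewise linear function with values $0,1,-1$ at $0,1,2$. Its Fourier series is
$$F'(r)=\frac9{\pi^2}\sum_{j\ge1}\frac{\sin(2\pi j/3)}{j^2}\sin\frac{2\pi jr}3 .$$
Since $\int_0^\infty(1-\cos br)r^{-2}dr=\pi b/2$ for $b>0$, and $\operatorname{Cl}_2(2\pi/3)=\frac23\operatorname{Cl}_2(\pi/3)$, we obtain
$$\int_0^\infty F(\ell/\tau)\,d\tau=\ell\int_0^\infty\frac{F(r)}{r^2}dr=\frac{9\ell}{2\pi}\operatorname{Cl}_2\Big(\frac{2\pi}3\Big)=c_*\ell .$$
We have $F\le1$, and $F(r)=r^2/2$ on $[0,1]$. The integral over $[\tau_0,\tau_1]$ is therefore at least $(c_*-\eta/2)\ell-\tau_0$.

By Jensen's inequality, $\mathbb E\sum_j\log m_j\le\frac12\log M$ for every $\sigma$. Sum (21) over the sampling intervals, average over the shift, and integrate against $(1+\tau)\,d\tau/\tau$ on $[\tau_0,\tau_1]$. This measure has mass at most $\log\nu+C_\eta$, where $C_\eta$ depends only on $\eta$ and $T_s$. Dividing by $t$ and letting $t\to\infty$, we find
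$$\varepsilon(\log\nu+C_\eta)\ge c_*-\eta/2-\tau_0\nu-4\varepsilon\tau_1(1+\tau_1).$$
Since $\tau_0\nu=\eta$ is arbitrary, $\liminf\varepsilon\log\nu(\varepsilon)\ge c_*$.

### A.2 Upper bound

For a periodic function $f$, let $\langle f\rangle$ be its mean and $\tilde f$ its conjugate function, given by the multiplier $-i\operatorname{sgn}\omega$. For indicator functions, the next inequality is closely related to the Stein–Weiss formula [12]. We prove it by the classical method of harmonic majorants; see, e.g., [13].

**Lemma A.1.** *If $f,g\ge0$ are measurable, have a common period, and satisfy $f+g\le1$, then $\langle g\tilde f\rangle\le\operatorname{Cl}_2(\pi/3)/\pi^2$.*

*Proof.* It suffices to bound $\langle(1-f)\tilde f_+\rangle$. By approximation in $L^2$, we may assume that $f$ is a trigonometric polynomial with $0<f<1$. On the strip $0<s<1$, define
$$\Psi(s,y)=(1-s)y_++\frac1{\pi^2}\sum_{j\ge1}\frac{\sin j\pi s}{j^2}e^{-j\pi|y|}.$$
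The sum equals $-\int_0^1\arg(1-re^{i\pi s-\pi|y|})\,dr/r$, so it is nonnegative. The function $\Psi$ is continuous, it is harmonic for $y\ne0$, and both one-sided derivatives in $y$ at $y=0$ equal $(1-s)/2$. Hence it is harmonic on the strip.

Now $f+i\tilde f$ is the boundary value of a polynomial that maps the closed unit disc into the strip and $0$ to $\langle f\rangle$. The mean value property gives
$$\langle(1-f)\tilde f_+\rangle\le\langle\Psi(f,\tilde f)\rangle=\operatorname{Cl}_2(\pi\langle f\rangle)/\pi^2 .$$
Since $\operatorname{Cl}_2'(s)=-\log(2\sin(s/2))$, the maximum of $\operatorname{Cl}_2$ on $[0,\pi]$ is attained at $\pi/3$. ∎

Let $\theta$ be periodic with values in $\Delta$. For a bounded odd real function $\mu$, let $J(\mu)$ be the mean of $\theta_2$ times the image of $\theta_1$ under the multiplier $-i\mu(\omega)$. Then $|J(\mu)|\le\sup|\mu|$. Eliminating $\theta_3$ and using Parseval's identity, we get
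$$\langle\theta^\top G(k*\theta)\rangle=6J(\mu_k),\qquad\mu_k(\omega)=\mathbb E\frac{\rho\,\omega h}{\rho^2+\omega^2h^2}. \tag{22}$$

Fix $\omega_1,\omega_2>0$. Convolve $\theta$ with $\omega_2e^{-\omega_2s}1_{s\ge0}$, restrict the result to a window of length $1/\omega_1$, and extend it periodically. The values remain in $\Delta$, so Lemma A.1 applies to the first two components. Averaging over the position of the window removes the cross terms between distinct frequencies of $\theta$. The result is
$$J(\mu_{\omega_1,\omega_2})\le\frac{\operatorname{Cl}_2(\pi/3)}{\pi^2},\qquad\mu_{\omega_1,\omega_2}(\omega)=\Xi\Big(\frac\omega{\omega_1}\Big)\frac{\omega_2^2}{\omega_2^2+\omega^2}, \tag{23}$$
where
$$\Xi(r)=\sum_{j\in\mathbb Z}\operatorname{sgn}(j)\frac{\sin^2(r/2)}{(r/2-\pi j)^2}.$$
The fractions in this series sum to one. Hence $|\Xi(r)|\le Cr^2$ for $0<r\le1$, and $|1-\Xi(r)|\le C/r$ for $r\ge1$.

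Take the reset clock with $\rho=e^{U+U'}$, where $U$ and $U'$ are independent and uniform on $[0,L]$ and $[0,\sqrt L]$. Put $\omega_1=e^{U'}/h$ and $\omega_2=e^L\omega_1$. For $\omega>0$,
$$\mu_k(\omega)=\frac1L\,\mathbb E\Big[\arctan\frac{\omega_2}\omega-\arctan\frac{\omega_1}\omega\Big].$$
Let $d(r)=\min\{r,1/r\}$. Both the bracket and $\frac\pi2\mu_{\omega_1,\omega_2}(\omega)$ differ from $\frac\pi2 1_{\omega_1<\omega<\omega_2}$ by at most $C(d(\omega/\omega_1)+d(\omega/\omega_2))$. Since $\int_0^\infty d(r)\,dr/r=2$, the mean of this error over $U'$ is $O(L^{-1/2})$, uniformly in $\omega$. Thus (22) and (23) give, for every periodic $\theta$,
$$\langle\theta^\top G(k*\theta)\rangle\le c_*/L+CL^{-3/2}. \tag{24}$$

Fix $\eta>0$, and set $L=(c_*+\eta)/\varepsilon$ and $h=\varepsilon^4$. For small $\varepsilon$, the right side of (24) is at most $(1-\eta')\varepsilon$, where $\eta'>0$ depends only on $\eta$.

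To verify (4), divide $[0,T]$ into intervals with lengths between $\sqrt h$ and $2\sqrt h$. On each of them, $x^2$ varies by $O(\sqrt h)$ along an admissible path. Replacing $\theta$ by its periodic extension from that interval changes the integral over the interval by $O(h)$. By (24), the left side of (4) is therefore at most $-\eta'\varepsilon T/4+O(\sqrt h)$.

Lemma 3.1 now applies with $\delta=\eta'\varepsilon T/8$ for all small $\varepsilon$. The rate of the clock is at most $1/T+\varepsilon^{-4}e^{L+\sqrt L}$. Hence $\limsup\varepsilon\log\nu(\varepsilon)\le c_*+\eta$, and letting $\eta\to0$ completes the proof. ∎

## References

[1] M. Wakaiki and Y. Yamamoto, Quantized feedback stabilization of sampled-data switched linear systems, arXiv:1403.4691, 2014.

[2] D. Liberzon, Finite data-rate feedback stabilization of switched and hybrid linear systems, *Automatica* 50, 2014.

[3] G. O. Berger and R. M. Jungers, Finite data-rate feedback stabilization of continuous-time switched linear systems with unknown switching signal, arXiv:2009.04715, 2020.

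[4] C. Briat, Stability analysis and stabilization of LPV systems with jumps and (piecewise) differentiable parameters using continuous and sampled-data controllers, arXiv:1705.00056, 2017.

[5] A. Tanwani, D. Chatterjee, and D. Liberzon, Stabilization of deterministic control systems under random sampling: overview and recent developments, in *Uncertainty in Complex Networked Systems*, Birkhäuser, 2018.

[6] A. Cetinkaya and T. Hayakawa, Feedback control of switched stochastic systems using randomly available active mode information, arXiv:1409.2578, 2014.

[7] A. Drucker, High-confidence predictions under adversarial uncertainty, *ACM Trans. Comput. Theory* 5, 2013.

[8] M. Qiao and G. Valiant, A theory of selective prediction, arXiv:1902.04256, 2019.

[9] H. W. Bode, *Network Analysis and Feedback Amplifier Design*, Van Nostrand, 1945.

[10] H. O. Wang, K. Tanaka, and M. F. Griffin, An approach to fuzzy control of nonlinear systems: stability and design issues, *IEEE Trans. Fuzzy Syst.* 4, 1996.

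[11] D. Wang, W. Chen, S. Z. Khong, and L. Qiu, On the phases of a complex matrix, *Linear Algebra Appl.* 593, 2020.

[12] E. M. Stein and G. Weiss, An extension of a theorem of Marcinkiewicz and some of its applications, *J. Math. Mech.* 8, 1959.

[13] S. K. Pichorides, On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov, *Studia Math.* 44, 1972.
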